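# A Short Convergence Proof for the Consensus-Based Distributed Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we give a short, self-contained proof of the theorem of Zhang and Zavlanos that the consensus-based Accelerated Distributed Augmented Lagrangian (C-ADAL) method converges at rate $O(1/K)$, up to an error controlled by the number of consensus steps. We write the average multiplier in terms of the sum of past constraint residuals. One optimality condition and two expansions of a square then bound an augmented Lagrangian at the running average of the iterates. The optimality and feasibility estimates follow with their original constants. The same argument extends the admissible stepsizes from $\tau<1/q$ to $\tau\le 2/(q+1)$, where $q$ is the largest number of agents that share a constraint.**

## I. INTRODUCTION

Many tasks in networked systems require agents with private costs to satisfy a shared constraint while talking only to their neighbors. A standard model is

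$$\min\ F(x)\triangleq\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad r(x)\triangleq\sum_{i=1}^N A_ix_i-b=0,\quad x_i\in\mathcal X_i\ \ \forall i,\tag{1}$$

where agent $i$ holds the set $\mathcal X_i\subset\mathbb R^{n_i}$, the matrix $A_i\in\mathbb R^{m\times n_i}$, and the convex, possibly nonsmooth function $f_i:\mathcal X_i\to\mathbb R$.

The Accelerated Distributed Augmented Lagrangian (ADAL) method [1] solves (1) by parallel local minimizations followed by a damped update. Its $O(1/K)$ optimality and feasibility bounds are due to Lee, Chatzipanagiotis, and Zavlanos [2]. Zhang and Zavlanos [3] introduced C-ADAL, in which the multiplier and the residual are estimated by finitely many consensus steps, and extended these bounds to it [3, Theorem III.9]. Their proof, the only one we know for this theorem, adapts the Lyapunov analysis of [2]. It imports a cross-term estimate from [2] and a consensus estimate from [4].

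Related methods have been analyzed in other ways. The Jacobian augmented Lagrangian method with a relaxation step, whose multiplier update differs from that of ADAL, is treated through variational inequalities in [5,6]. A short common proof for the proximal point method, the primal-dual hybrid gradient (PDHG) method, and ADMM is given in [7]. Closest to our approach, Malitsky [8] eliminates the dual variable from PDHG and bounds, at the running average, a penalty function whose weight grows linearly with the iteration count. Here we adapt that idea to the damped and inexact iteration of C-ADAL. This proves the full theorem of [3] without using any external result.

Section II states the assumptions and the algorithm. Section III contains the whole proof. Section IV compares it with earlier arguments, and Section V concludes.

## II. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal X=\prod_i\mathcal X_i$. All numbered assumptions are those of [3].

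**Assumption II.1.** Each $\mathcal X_i$ is convex and compact with diameter at most $B_x$, and $\|A_i\|\le B_A$.

**Assumption II.2.** Problem (1) has an optimal solution $x^\star$.

We call $\lambda^\star\in\mathbb R^m$ an *optimal multiplier* if $(x^\star,\lambda^\star)$ is a saddle point of the Lagrangian, that is,

$$F(x)-F(x^\star)+\langle\lambda^\star,r(x)\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{2}$$

As in [3], the bounds that contain $\lambda^\star$ presuppose that it exists.

The algorithm has a penalty $\rho>0$, a stepsize $\tau$, a weight matrix $W\in\mathbb R^{N\times N}$, and a number $\alpha\ge1$ of consensus steps.

---

**Algorithm 1: C-ADAL [3]**

Choose $x_i^0\in\mathcal X_i$ and $\lambda_i^0\in\mathbb R^m$, and put $y_i^0=A_ix_i^0$. For $k=0,1,\dots$, every agent $i$ computes

$$\tilde\lambda_i^k=\sum_j[W^\alpha]_{ij}\lambda_j^k,\qquad\tilde y_i^k=\sum_j[W^\alpha]_{ij}y_j^k,\tag{3a}$$

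$$\hat x_i^k\in\arg\min_{x_i\in\mathcal X_i}\ f_i(x_i)+\langle\tilde\lambda_i^k,A_ix_i\rangle+\frac\rho2\|A_i(x_i-x_i^k)+N\tilde y_i^k-b\|^2,\tag{3b}$$

$$x_i^{k+1}=x_i^k+\tau(\hat x_i^k-x_i^k),\tag{3c}$$

$$y_i^{k+1}=\tilde y_i^k+A_i(x_i^{k+1}-x_i^k),\qquad\lambda_i^{k+1}=\tilde\lambda_i^k+\tau\rho(Ny_i^{k+1}-b).\tag{3d}$$

---

The minimum in (3b) is taken to be attained, as it is whenever $f_i$ is lower semicontinuous. Any minimizer may be used.

Let $q\ge1$ be the maximum, over $l=1,\dots,m$, of the number of matrices $A_i$ whose $l$-th row is nonzero. Throughout the paper,

$$0<\tau\le\frac2{q+1}.\tag{4}$$

This contains the range $(0,1/q)$ used in [3], which is misprinted as $(1,1/q)$ in the statement of Lemma III.8 there. Since $\tau\le1$, the update (3c) keeps $x^k$ in $\mathcal X$.

## III. CONVERGENCE ANALYSIS

Let $\lambda_a^k=\frac1N\sum_i\lambda_i^k$ and $y_a^k=\frac1N\sum_iy_i^k$. We first compute these averages, then show that the local estimates stay close to them, and finally bound the error of the running average $\tilde x^K=\frac1K\sum_{k=0}^{K-1}\hat x^k$. We use the notation

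$$r^k=r(x^k),\qquad\hat r^k=r(\hat x^k),\qquad s^k=\sum_{j=0}^{k-1}\hat r^j,\qquad\bar\lambda^0=\lambda_a^0+\rho(1-\tau)r^0.$$

Thus $s^0=0$ and, because $r$ is affine, $s^K=Kr(\tilde x^K)$.

### A. Evolution of $\lambda_a^k$ and $y_a^k$

Let $J=\mathbf 1\mathbf 1^T/N$. The network may be directed, so $W$ need not be symmetric.

**Assumption III.1.** The matrix $W$ is doubly stochastic, and $\|W-J\|\le\beta$ for some $\beta\in(0,1)$.

**Lemma III.2.** Under Assumption III.1, for all $k\ge0$,

$$Ny_a^k-b=r^k\qquad\text{and}\qquad\lambda_a^k+\rho r^k=\bar\lambda^0+\tau\rho(s^k+r^k).\tag{5}$$

*Proof.* Both identities hold at $k=0$, so we compare increments. Step (3a) preserves averages because $\mathbf 1^TW=\mathbf 1^T$. Summing the first update in (3d) over $i$ therefore gives $Ny_a^{k+1}-Ny_a^k=r^{k+1}-r^k$, which proves the first identity.

Averaging the second update now gives $\lambda_a^{k+1}-\lambda_a^k=\tau\rho r^{k+1}$, while (3c) gives $r^{k+1}-r^k=\tau(\hat r^k-r^k)$. Hence both sides of the second identity have increment $\tau\rho(r^{k+1}+\hat r^k-r^k)$. □

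### B. Consensus Error

Fix a tolerance $\epsilon>0$.

**Assumption III.3.** For every $i$, $\|\lambda_i^0-\lambda_a^0\|\le\epsilon$ and $\|y_i^0-y_a^0\|\le\epsilon$.

As in [3], let $B_p$ bound the terms added in (3d):

$$\|A_i(x_i^{k+1}-x_i^k)\|_\infty\le B_p,\qquad\|\tau\rho(Ny_i^{k+1}-b)\|_\infty\le B_p\qquad\forall i,k.\tag{6}$$

We require

$$\beta^\alpha\sqrt{Nm}\,(\epsilon+B_p)\le\epsilon.\tag{7}$$

The condition in [3], namely $\alpha\ge[\log\epsilon-\log(4\sqrt{Nm}(\epsilon+B_p))]/\log\beta$, is (7) with an extra factor $4$ on the left, so it implies (7). The next lemma bounds the disagreement and also shows that $B_p$ can be fixed before $\alpha$ is chosen.

**Lemma III.4.** Let Assumptions II.1, II.2, III.1, III.3 and condition (7) hold. If (6) holds, then

$$\|\tilde y_i^k-y_a^k\|\le\epsilon\quad\text{and}\quad\|\tilde\lambda_i^k-\lambda_a^k\|\le\epsilon\qquad\forall i,k.\tag{8}$$

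Moreover, (6) holds whenever $B_p\ge\max\{\tau B_AB_x,\ \tau\rho N((1+\tau)B_AB_x+\epsilon)\}$.

*Proof.* Let $z$ stand for $y$ or $\lambda$. Let $Z^k$, $E^k$, $H^k$ be the $N\times m$ matrices with rows $z_i^k$, $\tilde z_i^k-z_a^k$, $z_i^{k+1}-\tilde z_i^k$, respectively. Since $WJ=JW=J^2=J$, the matrix $M=W^\alpha-J=(W-J)^\alpha$ satisfies $MJ=0$ and $\|M\|\le\beta^\alpha$. From $E^k=MZ^k$ and $Z^{k+1}=JZ^k+E^k+H^k$ we get

$$E^0=M(Z^0-JZ^0),\qquad E^{k+1}=M(E^k+H^k).$$

By (7), $\|E^0\|_F\le\beta^\alpha\sqrt N\epsilon\le\epsilon$. Likewise, $\|E^k\|_F\le\epsilon$ implies $\|E^{k+1}\|_F\le\beta^\alpha(\epsilon+\sqrt{Nm}B_p)\le\epsilon$. This proves (8).

For the last claim, $\|A_i(x_i^{k+1}-x_i^k)\|\le\tau B_AB_x$ gives the first bound in (6), which is all that the argument above needs for $z=y$. By (3d) and (5),

$$Ny_i^{k+1}-b=\sum_jA_j(x_j^k-x_j^\star)+N(\tilde y_i^k-y_a^k)+NA_i(x_i^{k+1}-x_i^k).$$

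This vector has norm at most $N(B_AB_x+\epsilon+\tau B_AB_x)$, which gives the second bound in (6). □

### C. Primal Optimality and Feasibility

Let $C=N(1+\rho N)B_AB_x$. The next lemma is the core of the proof. It bounds, at $\tilde x^K$, the augmented Lagrangian with the fixed multiplier $\bar\lambda^0$ and the penalty $\tau\rho K$.

**Lemma III.5.** Let Assumptions II.1, II.2, III.1, III.3 and conditions (4), (6), (7) hold. Then, for all $K\ge1$,

$$F(\tilde x^K)-F(x^\star)+\langle\bar\lambda^0,r(\tilde x^K)\rangle+\frac{\tau\rho K}2\|r(\tilde x^K)\|^2\le\frac\rho{2\tau K}\sum_i\|A_i(x_i^0-x_i^\star)\|^2+C\epsilon.\tag{9}$$

*Proof.* Let $u^k,d^k\in\mathbb R^{Nm}$ have blocks $u_i^k=A_i(x_i^k-x_i^\star)$ and $d_i^k=A_i(\hat x_i^k-x_i^k)$. The smooth part of (3b) has gradient $A_i^T(p_i^k+\rho d_i^k)$ at $\hat x_i^k$, where $p_i^k=\tilde\lambda_i^k+\rho(N\tilde y_i^k-b)$. Compare the minimizer $\hat x_i^k$ with $\hat x_i^k+t(x_i^\star-\hat x_i^k)$, use the convexity of $f_i$, divide by $t$, and let $t\downarrow0$. This gives the usual optimality condition

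$$f_i(\hat x_i^k)-f_i(x_i^\star)+\langle p_i^k+\rho d_i^k,\ u_i^k+d_i^k\rangle\le0.$$

By (5) and (8), each $p_i^k$ is within $(1+\rho N)\epsilon$ of $\bar\lambda^0+\tau\rho(s^k+r^k)$. The vectors $u_i^k+d_i^k=A_i(\hat x_i^k-x_i^\star)$ have norm at most $B_AB_x$, and their sum is $\hat r^k$. Summing over $i$ therefore yields

$$F(\hat x^k)-F(x^\star)+\langle\bar\lambda^0,\hat r^k\rangle+\tau\rho\langle s^k+r^k,\hat r^k\rangle+\rho\langle d^k,u^k+d^k\rangle\le C\epsilon.\tag{10}$$

Since $s^{k+1}=s^k+\hat r^k$ and $u^{k+1}=u^k+\tau d^k$, expanding squares gives

$$2\langle s^k+r^k,\hat r^k\rangle=\|s^{k+1}\|^2-\|s^k\|^2+\|r^k\|^2-\|\hat r^k-r^k\|^2,\tag{11}$$

$$2\langle d^k,u^k+d^k\rangle=\frac1\tau\big(\|u^{k+1}\|^2-\|u^k\|^2\big)+(2-\tau)\|d^k\|^2.\tag{12}$$

Each coordinate of $\hat r^k-r^k=\sum_id_i^k$ is a sum of at most $q$ nonzero terms. By Cauchy–Schwarz and (4),

$$\tau\|\hat r^k-r^k\|^2\le\tau q\|d^k\|^2\le(2-\tau)\|d^k\|^2.$$

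So the terms of (11) and (12) that do not telescope make a nonnegative total contribution to (10), and we drop them. Summing over $k=0,\dots,K-1$ and discarding $\|u^K\|^2\ge0$, we obtain

$$\sum_{k=0}^{K-1}\big(F(\hat x^k)-F(x^\star)\big)+\langle\bar\lambda^0,s^K\rangle+\frac{\tau\rho}2\|s^K\|^2\le\frac\rho{2\tau}\|u^0\|^2+KC\epsilon.$$

Dividing by $K$, and using $s^K=Kr(\tilde x^K)$ and the convexity of $F$, proves (9). □

We can now prove [3, Theorem III.9]. Its constants are expressed through

$$\phi^0(\lambda)=\rho\sum_i\|A_i(x_i^0-x_i^\star)\|^2+\frac1\rho\|\bar\lambda^0-\lambda\|^2.$$

**Theorem III.6.** *Let Assumptions II.1, II.2, III.1 and III.3 hold, let $0<\tau\le2/(q+1)$, and let $\alpha$ satisfy (7) with $B_p$ as in (6). Let $\lambda^\star$ be an optimal multiplier. Then, for all $K\ge1$,*

$$-\Big(\frac{\phi^0(2\lambda^\star)}{2\tau K}+C\epsilon\Big)\le F(\tilde x^K)-F(x^\star)\le\frac{\phi^0(0)}{2\tau K}+C\epsilon\tag{13}$$

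*and*

$$\|r(\tilde x^K)\|\le\frac1{2\tau K}\Big[\rho\sum_i\|A_i(x_i^0-x_i^\star)\|^2+\frac2\rho\big(\|\bar\lambda^0-\lambda^\star\|^2+1\big)\Big]+C\epsilon.\tag{14}$$

*The upper bound in (13) holds even if no optimal multiplier exists.*

*Proof.* Write $\Delta=F(\tilde x^K)-F(x^\star)$ and $\tilde r=r(\tilde x^K)$. For any $\lambda\in\mathbb R^m$, adding Young's inequality

$$\langle\lambda-\bar\lambda^0,\tilde r\rangle-\frac{\tau\rho K}2\|\tilde r\|^2\le\frac{\|\lambda-\bar\lambda^0\|^2}{2\tau\rho K}$$

to (9) gives

$$\Delta+\langle\lambda,\tilde r\rangle\le\frac{\phi^0(\lambda)}{2\tau K}+C\epsilon.\tag{15}$$

The choice $\lambda=0$ is the upper bound in (13). The choice $\lambda=2\lambda^\star$ gives the lower bound, because $\Delta+2\langle\lambda^\star,\tilde r\rangle\ge-\Delta$ by (2). Finally, take $\lambda=\lambda^\star+e$, where $e$ is a unit vector with $\langle e,\tilde r\rangle=\|\tilde r\|$. The left side of (15) is then at least $\|\tilde r\|$ by (2), and $\|\bar\lambda^0-\lambda^\star-e\|^2\le2(\|\bar\lambda^0-\lambda^\star\|^2+1)$. This proves (14). □

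Keeping the quadratic term in (9) shows more than (14). With $\sigma=\tau\rho K$ and $a=\|\bar\lambda^0-\lambda^\star\|$, inequalities (2) and (9) give

$$(\sigma\|\tilde r\|-a)^2\le a^2+\rho^2\|u^0\|^2+2\sigma C\epsilon,$$

and therefore

$$\|r(\tilde x^K)\|\le\frac{2a+\rho\|u^0\|}{\tau\rho K}+\sqrt{\frac{2C\epsilon}{\tau\rho K}}.\tag{16}$$

Thus the constraint violation of the running average tends to zero for every fixed $\alpha$ allowed by the theorem.

## IV. COMPARISON WITH EXISTING PROOFS

The main simplification is Lemma III.5, which replaces the Lyapunov decrease in [3, Lemma III.8], itself modeled on [2, Lemma 2]. The argument in [3] expands the penalty into sums over the other agents $j\ne i$. It then adds and subtracts terms three times to match the increment of a Lyapunov function, and bounds the remaining cross term by an inequality quoted from [2].

In our proof the residual stays with the multiplier, inside $p_i^k$, so sums over $j\ne i$ never arise. Once the multiplier is eliminated by (5), the cross term is part of the exact identity (11). The coupling between agents then costs a single use of Cauchy–Schwarz, and the larger stepsize range is read off from it. The consensus lemma quoted from [4] is replaced by the matrix recursion in Lemma III.4.

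Several ingredients come from earlier work.

- Lemma III.2 condenses [3, Lemmas III.2–III.4]. The vector $\bar\lambda^0+\tau\rho s^k$ is the auxiliary multiplier of [1–3].
- Lemma III.4 is the standard perturbed-consensus induction, as in [4], carried out in the Frobenius norm. The a priori bound on $B_p$ follows [3, Lemma III.6].
- The three choices of $\lambda$ in (15) are those of [2, Theorem 2]. Inequality (15) is (25) in [3], and its validity for all $\lambda$ is equivalent to (9). For $\tau<1/q$, the bound (16) can therefore also be deduced from [3], although it is not stated there.
- Eliminating the multiplier, expanding the residual cross term as a square, and aiming for a bound of the form (9) follow the analysis of PDHG in [8, Theorem 1]. That result has neither the damping (3c) nor consensus errors. Its proof uses a recursion on running averages, which we avoid by working with the unnormalized sum $s^k$.

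## V. CONCLUSIONS

We proved the optimality and feasibility bounds for C-ADAL under the original assumptions and with the original constants. Apart from two short inductions on the consensus variables, the proof consists of one optimality condition, two identities for squares, and a telescoping sum. It also covers every stepsize up to $2/(q+1)$ and shows that the running average is asymptotically feasible despite inexact consensus.

## REFERENCES

[1] N. Chatzipanagiotis, D. Dentcheva, and M. M. Zavlanos, "An augmented Lagrangian method for distributed optimization," *Mathematical Programming*, vol. 152, no. 1–2, pp. 405–434, 2015.

[2] S. Lee, N. Chatzipanagiotis, and M. M. Zavlanos, "Complexity certification of a distributed augmented Lagrangian method," *IEEE Transactions on Automatic Control*, vol. 63, no. 3, pp. 827–834, 2018. arXiv:1705.11119.

[3] Y. Zhang and M. M. Zavlanos, "A consensus-based distributed augmented Lagrangian method," in *Proc. IEEE Conference on Decision and Control*, 2018.

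[4] B. Johansson, T. Keviczky, M. Johansson, and K. H. Johansson, "Subgradient methods and consensus algorithms for solving convex optimization problems," in *Proc. IEEE Conference on Decision and Control*, 2008, pp. 4185–4190.

[5] B. He, L. Hou, and X. Yuan, "On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming," *SIAM Journal on Optimization*, vol. 25, no. 4, pp. 2274–2312, 2015.

[6] B. He, "Study on the splitting methods for separable convex optimization in a unified algorithmic framework," *Analysis in Theory and Applications*, vol. 36, no. 3, pp. 262–282, 2020.

[7] H. Lu and J. Yang, "On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM," arXiv:2305.02165, 2023.

[8] Y. Malitsky, "The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems," arXiv:1706.02602, 2017.
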